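\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Nq}{N_{\mathrm q}}

\title{The Sample Complexity of Continuous Submodular\\
Minimization from Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of a continuously differentiable submodular
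function on $[0,1]^n$ from unbiased stochastic gradients with second moment at
most $B^2$. The function may be nonconvex, and no bound on its curvature is
assumed. Let $D=\sqrt n$ be the diameter of the cube and let $\kappa=BD/\eps$. We
give an algorithm that reaches expected additive error $\eps$ from
$\tO(\kappa^3)$ samples of the noise, each queried at $O(\kappa)$ points, or from
$\tO(\kappa^4)$ samples, each queried once. Neither bound has any further
dependence on $n$. We also prove that in high dimension every algorithm making
polynomially many queries needs $\widetilde\Omega(\kappa^3)$ samples. Thus, when a
sample can be queried at several points, the optimal exponent is $3$. For convex
functions it is $2$.

The same arguments show that in high dimension the error attainable from
polynomially many gradients with bias $\Delta$ scales as $\Delta^{2/3}$, whereas
it is linear in $\Delta$ for convex functions. On $\R^n$, we replace the diameter
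by the distance to a minimizer, at a cost polylogarithmic in $n$ and the accuracy.
Finally, deterministic algorithms need $\Omega(n)$ queries even for constant
$\kappa$ and exact gradients.
\end{abstract}

\section{Introduction}

A function $f$ on a box in $\R^n$ is \emph{submodular} if
$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$, where $\vee$ and $\wedge$
are the coordinatewise maximum and minimum. For twice continuously differentiable
$f$ this says that $\partial_i\partial_jf\le0$ whenever $i\ne j$ \cite{Top78}. The
condition places no restriction on the behavior of $f$ along a coordinate axis, so
$f$ can have exponentially many poor local minima. Even so, Bach \cite{Bach19}
showed that Lipschitz functions of this kind can be globally minimized to additive
error $\eps$ in polynomial time. Axelrod, Liu, and Sidford \cite{ALS20} reduced the
cost to $\tO(nL^6/\eps^6)$ function values, where $L$ is the
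$\ell_\infty$-Lipschitz constant on $[0,1]^n$. They concluded that these nonconvex
functions are nearly as easy to minimize as convex ones.

\paragraph{Stochastic gradients:}
That comparison concerns exact function values. The guarantee behind most
large-scale convex optimization is of another kind, and it is also the one that
\cite{ALS20} apply to their convex extension. On a domain of Euclidean diameter
$D$, stochastic gradient descent reaches error $\eps$ after $O(B^2D^2/\eps^2)$
gradient estimates of second moment $B^2$, and this is optimal \cite{NY83}. It
needs no function values and no smoothness, and the dimension plays no further
role. We ask whether submodularity can replace convexity in this guarantee.
\begin{center}
\emph{How many stochastic gradients of $f$ itself does it take to find\\
an approximate global minimizer of a submodular function $f$?}
\end{center}
We show that there is again a bound depending only on $BD/\eps$, and that the
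optimal number of samples is cubic in this quantity.

\subsection{Our results}

Throughout, $f$ is submodular and continuously differentiable. A \emph{stochastic
gradient oracle} is a measurable map $\bg(x,\xi)\in\R^n$, together with a
distribution for $\xi$, such that
\begin{equation}\label{eq:oracle}
\E_\xi\,\bg(x,\xi)=\nabla f(x)\quad\text{and}\quad
\E_\xi\|\bg(x,\xi)\|_2^2\le B^2\qquad\text{for all }x.
\end{equation}
A \emph{sample} is an independent draw of $\xi$, for example a data point. A
\emph{query} evaluates $\bg(x,\xi)$ at a chosen point $x$ and a sample already
drawn. We count both. Allowing several queries per sample is standard in
nonconvex stochastic optimization \cite{ACD23}.

When the domain is $[0,1]^n$, we write $D=\sqrt n$ and let $M$ be a known upper
bound on $\max f-\min f$. Since \eqref{eq:oracle} makes $f$ $B$-Lipschitz, the
choice $M=BD$ is always valid. The \emph{error} of a point $x$ is $f(x)-\min f$.

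\begin{theorem}[Minimization from stochastic gradients]\label{thm:upper}
Let $f:[0,1]^n\to\R$ be submodular and $C^1$, with an oracle satisfying
\eqref{eq:oracle}, and let $0<\eps\le M\le BD$. For every integer $K\ge1$, a
randomized algorithm finds a point of expected error at most $\eps$ using
\[
O\left(\frac{MB^2D^2}{\eps^3}\Big(1+\frac{M}{K\eps}\Big)\log\frac{3BD}{\eps}\right)
\]
samples and $K$ queries per sample.
\end{theorem}

With $\kappa=BD/\eps\ge2$, this is $O(\kappa^3\log\kappa)$ samples for
$K=\lceil\kappa\rceil$ and $O(\kappa^4\log\kappa)$ samples for $K=1$. The
algorithm spends $\tO(n)$ arithmetic operations per query. Our second theorem shows
that the cubic dependence on $1/\eps$ cannot be avoided.

\begin{theorem}[Sample lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that
$\Nq\ge1$ and
\begin{equation}\label{eq:regime}
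0<\eps\le cM,\qquad BD\ge CM\log\frac M\eps,\qquad
n\ge C\Big(\frac M\eps\Big)^8\log\frac{\Nq M}{\eps}.
\end{equation}
If a randomized algorithm uses at most $N$ samples and at most $\Nq$ queries in
total, and has expected error at most $\eps$ on every instance of
Theorem~\ref{thm:upper}, then $N\ge cMB^2D^2/\eps^3$. This holds even if
$\bg(x,\xi)=\nabla F(x,\xi)$ for $C^2$ functions $F(\cdot,\xi)$ with mean $f$, and
each query also returns $F(x,\xi)$.
\end{theorem}

In the range \eqref{eq:regime} the two theorems match up to one logarithm. The
queries in Theorem~\ref{thm:lower} may be adaptive and may revisit old samples, and
for fixed $M/\eps$ their number may be $2^{\Omega(n)}$. Taking
$M=BD/(C\log\kappa)$ gives the lower bound $\Omega(\kappa^3/\log\kappa)$.

Both theorems come from determining how sensitive the problem is to errors in the
gradient. Say that an oracle has \emph{bias $\Delta$} if the first condition in
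\eqref{eq:oracle} is weakened to $\|\E\,\bg(x,\xi)-\nabla f(x)\|_2\le\Delta$. For
convex $f$, such a bias adds at most $\Delta D$ to the error bound of stochastic
gradient descent.

\begin{theorem}[Biased gradients]\label{thm:bias}
Consider $C^1$ submodular functions on $[0,1]^n$ with oracles of bias $\Delta$,
where $0<\Delta D\le M\le BD$. Put $\eps_0=M^{1/3}(\Delta D)^{2/3}$. Expected error
$3\eps_0$ is attainable with $\tO((BD/\eps_0)^4)$ queries. Conversely, if
\eqref{eq:regime} holds with $\eps=\eps_0$, then no algorithm making $\Nq$ queries
guarantees expected error $c\eps_0$, even for deterministic oracles.
\end{theorem}

In convex optimization the diameter can be replaced by the distance from the
starting point to a minimizer. Up to logarithms, the same is true here.

\begin{theorem}[Nearby minimizers]\label{thm:near}
Let $f:\R^n\to\R$ be submodular and $C^1$, with an oracle satisfying
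\eqref{eq:oracle}, and let $\kappa_R=BR/\eps\ge2$. A randomized algorithm finds
$x\in\R^n$ with
\[
\E f(x)\le\min_{\|y\|_2\le R}f(y)+\eps
\]
using $O(\kappa_R^3\log^4(n\kappa_R))$ samples and $O(\kappa_R\log(n\kappa_R))$
queries per sample. The queries and the output may lie outside the ball of radius
$R$.
\end{theorem}

Lastly, and unlike in the convex case, the algorithm needs its own randomness even
when the oracle has none.

\begin{theorem}[Deterministic algorithms]\label{thm:det}
For every deterministic algorithm that asks for the exact value and gradient at no
more than $n/2-1$ points, there is a $C^\infty$ submodular $f:[0,1]^n\to\R$ with
$\|\nabla f\|_2\le B$ on which its error is at least $BD/8$.
\end{theorem}

Two questions remain open. With one query per sample, we only place the exponent of
$\kappa$ between $3$ and $4$. Also, the oracle in Theorem~\ref{thm:lower} returns a
large vector with small probability, so we do not determine the complexity under
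almost surely bounded noise.

\subsection{Previous Work}

The algorithms of \cite{Bach19,ALS20} discretize each coordinate and minimize a
convex extension, which generalizes that of Lov\'asz \cite{Lov83}. They use exact
function values. For set functions, Hazan and Kale \cite{HK12} studied online
minimization from function values; see \cite{FBS26} for recent work. Ito
\cite{Ito19} showed that $T$ noisy values give error $O(n^{3/2}/\sqrt T)$ and that
error $\Omega(n/\sqrt T)$ is unavoidable. He also considered several queries per
sample. The number of queries in all of these results grows at least linearly in
$n$.

Our bounds are for a different oracle and a different norm than those of
\cite{ALS20}. For exact gradients and the best constants we have
$L\le BD\le\sqrt n\,L$. For example, suppose that $f$ is an average of $\Theta(n)$
Lipschitz submodular terms in one or two variables, and each variable occurs in
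$O(1)$ terms. Then $BD=O(1)$, and Theorem~\ref{thm:upper} uses $\tO(\eps^{-4})$
gradients where \cite{ALS20} use $\tO(n\eps^{-6})$ values. At the other extreme is
the $\Omega(n)$ lower bound for subgradients of the Lov\'asz extension
\cite{CLSW17}, in which $\kappa$ grows with $n$.

Stochastic gradients are well studied for approximate submodular
\emph{maximization} \cite{HSK17}, where the optimal dependence on $\eps$ for smooth
monotone functions with diminishing returns is $\eps^{-2}$ \cite{HKMS19}. They are
also well studied for finding stationary points of nonconvex functions
\cite{ACD23}. We know of no earlier analysis of submodular minimization in the
model \eqref{eq:oracle}. Table~\ref{tab} compares our bounds with the convex ones.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Quantity & Convex \cite{NY83} & Submodular (this paper)\\
\hline\hline
Samples, several queries each & $\Theta(\kappa^2)$ & $\widetilde\Theta(\kappa^3)$\\
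\hline
Samples, one query each & $\Theta(\kappa^2)$ &
$\widetilde\Omega(\kappa^3)$ and $\tO(\kappa^4)$\\
\hline
Error under bias $\Delta$ & $\Theta(\Delta D)$ & $\Theta(M^{1/3}(\Delta D)^{2/3})$\\
\hline
Exact gradients, deterministic & $O(\kappa^2)$ & $\Omega(n)$ for $\kappa>8$\\
\hline
\end{tabular}
\caption{Minimization over $[0,1]^n$ with polynomially many queries, for large $n$
and $\kappa=BD/\eps$. The third row is in the range of Theorem~\ref{thm:bias}.}
\label{tab}
\end{table}

We use several known ideas. Lemma~\ref{lem:path} is the differential form of the
greedy inequality of Edmonds \cite{Edm70}, as extended by Bach \cite{Bach19}.
Exponential weights with uniform exploration and importance weighting come from
bandit algorithms \cite{ACFS02}, and Section~\ref{sec:near} is in the spirit of
multi-scale online learning \cite{BDHN19}. Querying a gradient at a random point of
a path is used to find stationary points of nonsmooth functions \cite{ZLJ20}, where
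randomization is also necessary \cite{JKL23}. Our lower bound uses a hidden random
partition, as in \cite{SF11,Von13,CCK21}, and an oracle that is informative only
with small probability, as in \cite{ACD23}.

\subsection{Organization}

Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim}
collects standard tools. Section~\ref{sec:alg} gives the algorithm and proves
Theorem~\ref{thm:upper}. Section~\ref{sec:lower} constructs the hard functions and
proves Theorems~\ref{thm:lower} and~\ref{thm:bias}. Section~\ref{sec:near} proves
Theorem~\ref{thm:near}, and Appendix~\ref{sec:det} proves Theorem~\ref{thm:det}.

\subsection{Overview}\label{sec:overview}

Take a monotone path from the bottom corner of the cube to the top corner.
Integrating each partial derivative along it gives a separable lower bound on $f$
that is exact on the path. Our algorithm keeps one distribution per coordinate,
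lets their quantile functions define the path, and updates each distribution
against its own term of the lower bound.

A gradient at a random point of the path, weighted by the velocity, estimates all
$n$ terms at once. However, a coordinate with a bimodal distribution moves almost
instantly, and then the variance is unbounded. We therefore mix a $\delta$ fraction
of the uniform distribution into every coordinate, which limits all speeds to
$1/\delta$. We can couple these $n$ perturbations so that they occur together, and
so they cost only $\delta M$ in total. The variance per sample is then
$O(B^2/\delta)$ when $K\ge1/\delta$. Taking $\delta\approx\eps/M$ explains the extra
factor $M/\eps$ over the convex rate.

For the lower bound we must show that fast paths are really needed. We divide the
coordinates into $\ell\approx M/\eps$ layers and hide a set $S$ that contains a
slowly decreasing fraction of each layer. The function has a weak linear term that
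favors $S$. In layer $a$ this term is visible only when the earlier layers are near
$1$ and the later layers are near $0$. A query that does not know $S$ can see the
term in at most two layers, while the point $\one_S$ benefits from it in all $\ell$
layers. This shrinks the informative part of the gradient by a factor $\sqrt\ell$.
The main difficulty is to switch the term on and off while keeping the function
submodular and bounded.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural, and $\tO,\widetilde\Omega,\widetilde\Theta$ hide
logarithmic factors. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the
all-ones vector, $\one_S$ for the indicator vector of $S$, and $\ind{\cdot}$ for
the indicator of an event. For a function $h$ and a distribution $q$, we let
$\ip hq$ be the mean of $h$ under $q$ and $\osc(h)=\sup h-\inf h$. The variable $U$
is always uniform on $[0,1]$.

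\paragraph{Monotone paths.}
If $x\le y$ and $x_i=y_i$, submodularity gives
$f(x+te_i)-f(x)\ge f(y+te_i)-f(y)$ for $t>0$. Therefore, using continuity at the
boundary,
\begin{equation}\label{eq:antitone}
\partial_if(x)\ge\partial_if(y)\qquad\text{whenever }x\le y\text{ and }x_i=y_i.
\end{equation}
A \emph{monotone path} in a box is a Lipschitz curve $\gamma$, defined on $[0,1]$,
that runs from the least corner to the greatest corner and has nondecreasing
coordinates.

\begin{lemma}[Greedy inequality]\label{lem:path}
For every monotone path $\gamma$ and every point $y$ of the box,
\[
f(y)\ge f(\gamma(0))+\sum_{i=1}^n\int_0^1
\partial_if(\gamma(s))\,\dot\gamma_i(s)\,\ind{\gamma_i(s)<y_i}\,ds.
\]
Equality holds if $y$ lies on $\gamma$.
\end{lemma}
\begin{proof}
The curve $\gamma(s)\wedge y$ runs from $\gamma(0)$ to $y$. Its $i$-th coordinate
has derivative $\dot\gamma_i(s)\ind{\gamma_i(s)<y_i}$ almost everywhere. So the
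formula is an identity if $\partial_if$ is evaluated at $\gamma(s)\wedge y$. When
$\gamma_i(s)<y_i$, \eqref{eq:antitone} gives
$\partial_if(\gamma(s)\wedge y)\ge\partial_if(\gamma(s))$. If $y=\gamma(s_0)$, then
$\gamma_i(s)<y_i$ forces $s<s_0$, and hence $\gamma(s)\wedge y=\gamma(s)$.
\end{proof}

\paragraph{Online learning.}
We use two standard regret bounds. Both hold for every sequence of losses, and so
also for random losses that are chosen adaptively.

\begin{lemma}[Exponential weights]\label{lem:ew}
Let $h^1,\dots,h^T$ be bounded measurable functions on $[0,1]$, let $\eta>0$, and
let $q^t$ be the density proportional to $\exp(-\eta\sum_{t'<t}h^{t'})$. If $\nu$
is uniform on a subinterval of length $\alpha$, then
\[
\sum_t\ip{h^t}{q^t-\nu}\le\frac{\log(1/\alpha)}\eta+\frac\eta8\sum_t\osc(h^t)^2.
\]
\end{lemma}
\begin{proof}
Let $Z_t=\int_0^1\exp(-\eta\sum_{t'\le t}h^{t'})$, so that $Z_0=1$. Hoeffding's
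lemma gives $\log(Z_t/Z_{t-1})\le-\eta\ip{h^t}{q^t}+\eta^2\osc(h^t)^2/8$. Jensen's
inequality on the subinterval gives $\log Z_T\ge\log\alpha-\eta\sum_t\ip{h^t}\nu$.
Sum the first inequality over $t$ and compare.
\end{proof}

\begin{lemma}[Follow the regularized leader, see \cite{Sha12}]\label{lem:ftrl}
Let $\Psi\ge0$ be continuous and $1$-strongly convex with respect to some norm on a
compact convex set $\mathcal Q\subseteq\R^m$, and let $\|\cdot\|_*$ be the dual
norm. If $q^t$ minimizes $\Psi(q)+\eta\sum_{t'<t}\ip{h^{t'}}q$ over $\mathcal Q$,
then every $\nu\in\mathcal Q$ satisfies
\[
\sum_t\ip{h^t}{q^t-\nu}\le\frac{\Psi(\nu)}\eta+\eta\sum_t\|h^t\|_*^2.
\]
For $1<a\le2$, the function $\|q\|_a^2/(2(a-1))$ is $1$-strongly convex with
respect to $\|\cdot\|_a$.
\end{lemma}

\section{Stochastic Submodular Minimization over $[0,1]^n$}\label{sec:alg}

In this section we prove Theorem~\ref{thm:upper}. We allow the oracle to have bias
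$\Delta\ge0$, so that the analysis also covers Theorem~\ref{thm:bias}.

\subsection{Sampling gradients along a path}

The next lemma bounds the second moment of our estimates. In this section
$\theta_i$ will be the speed of coordinate $i$ and $A$ will be $1$.

\begin{lemma}\label{lem:var}
Fix a path $\gamma$. Let $s,s_1,\dots,s_K\in[0,1]$ be independent and identically
distributed, and independent of $\xi$. Suppose that the functions $\theta_i$
satisfy $0\le\theta_i\le A/\delta$ and $\E\,\theta_i(s)\le A$. Then the variables
$V_i=\frac1K\sum_k|\bg_i(\gamma(s_k),\xi)|\,\theta_i(s_k)$ satisfy
\[
\E\sum_{i=1}^nV_i^2\le A^2B^2\Big(\frac1\delta+\frac1{K\delta^2}\Big).
\]
\end{lemma}
\begin{proof}
Condition on $\xi$, and abbreviate $\bg_i=\bg_i(\gamma(s),\xi)$ and
$\theta_i=\theta_i(s)$. Since $V_i$ is an average of $K$ independent copies of
$|\bg_i|\theta_i$,
\[
\E[V_i^2\mid\xi]\le\big(\E_s|\bg_i|\theta_i\big)^2+\frac1K\E_s\bg_i^2\theta_i^2
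\le\Big(\E_s\theta_i^2+\frac{A^2}{K\delta^2}\Big)\E_s\bg_i^2,
\]
by Cauchy--Schwarz. We have $\E_s\theta_i^2\le A^2/\delta$. Now sum over $i$,
average over $\xi$, and use the second moment bound in \eqref{eq:oracle}.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[h!]
\caption{$\textsc{PathWeights}(T,K,\delta,\eta)$. Takes a stochastic gradient
oracle and returns a random point of $[0,1]^n$.}\label{alg}
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State For each $i$, let $q_i^t$ be the density on $[0,1]$ proportional to
$\exp(-\eta\sum_{t'<t}\bh_i^{t'})$.\label{l:q}
\State For each $i$, let $\gamma_i^t$ be the quantile function of the density
$p_i^t=(1-\delta)q_i^t+\delta$.\label{l:path}
\State Draw a new sample $\xi$ and independent uniform
$s_1,\dots,s_K\in[0,1]$.\label{l:draw}
\State Query $\bg^k\gets\bg(\gamma^t(s_k),\xi)$ for $k=1,\dots,K$.
\State For each $i$, set
$\bh_i^t(z)\gets\frac1K\sum_k\bg_i^k\,\dot\gamma_i^t(s_k)\,\ind{\gamma_i^t(s_k)<z}$.
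\label{l:est}
\EndFor
\State\Return $\gamma^t(U)$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Algorithm~\ref{alg}.}
Line~\ref{l:q} runs exponential weights separately in each coordinate.
Line~\ref{l:path} joins the $n$ distributions into one monotone path. Each $p_i^t$
is a step function bounded below by $\delta$, so $\gamma_i^t$ is piecewise linear
and
\begin{equation}\label{eq:speed}
0\le\dot\gamma_i^t\le1/\delta,\qquad\int_0^1\dot\gamma_i^t(s)\,ds=1.
\end{equation}
Lines~\ref{l:draw} to~\ref{l:est} estimate the integrals in Lemma~\ref{lem:path}.

In each coordinate, a query splits one step of the unnormalized density and
multiplies everything to its right by a common factor. We store the steps in a
balanced search tree with subtree lengths, subtree weights, and deferred
multipliers. An update or a quantile computation then takes $O(\log(2TK))$
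arithmetic operations, counting an exponential as one operation.

\paragraph{Analysis of Algorithm~\ref{alg}.}
We prove the following guarantee and then choose its parameters.

\begin{theorem}\label{thm:general}
Suppose the oracle has bias $\Delta$ and second moment at most $B^2$. Let
$\delta\in(0,1]$ and $\alpha\in(0,1)$, and put
$\sigma^2=B^2(\delta^{-1}+K^{-1}\delta^{-2})$. With
$\eta=\sqrt{8n\log(1/\alpha)/(\sigma^2T)}$, the expected error of
Algorithm~\ref{alg} is at most
\[
\delta M+\alpha(B+\Delta)D+\frac{\Delta D}{\sqrt\delta}
+\sigma D\sqrt{\frac{\log(1/\alpha)}{2T}}.
\]
\end{theorem}
\begin{proof}
Let $x^*$ minimize $f$. Define a random point $Y$ that equals
$(1-\alpha)x^*+\alpha U\one$ with probability $1-\delta$ and equals $U\one$
otherwise. Since $\|\nabla f\|\le B+\Delta$,
\begin{equation}\label{eq:comp}
\E f(Y)\le f(x^*)+\alpha(B+\Delta)D+\delta M.
\end{equation}
The coordinate $Y_i$ has density $(1-\delta)\nu_i+\delta$, where $\nu_i$ is uniform
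on an interval of length $\alpha$.

Fix an iteration, condition on the earlier ones, and omit the superscript $t$. Let
\[
h_i(z)=\int_0^1\partial_if(\gamma(s))\,\dot\gamma_i(s)\,\ind{\gamma_i(s)<z}\,ds.
\]
The coordinate $\gamma_i(U)$ has density $(1-\delta)q_i+\delta$. Apply
Lemma~\ref{lem:path} to $Y$, and with equality to $\gamma(U)$. The uniform parts of
the densities cancel, and we get
\begin{equation}\label{eq:lin}
\E_Uf(\gamma(U))-\E f(Y)\le(1-\delta)\sum_i\ip{h_i}{q_i-\nu_i}.
\end{equation}

Next we replace $h_i$ by its estimate. Let
$\beta(x)=\E\,\bg(x,\xi)-\nabla f(x)$. The mean of $\bh_i$ is given by the formula
for $h_i$, with $\partial_if+\beta_i$ in place of $\partial_if$. The masses that
$q_i$ and $\nu_i$ give to an interval differ by at most $1$. Hence
\begin{equation}\label{eq:biasterm}
\sum_i\ip{h_i-\E\bh_i}{q_i-\nu_i}
\le\int_0^1\sum_i|\beta_i(\gamma(s))|\,\dot\gamma_i(s)\,ds
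\le\Delta\Big(\int_0^1\|\dot\gamma(s)\|^2ds\Big)^{1/2}
\le\frac{\Delta D}{\sqrt\delta},
\end{equation}
where the last step uses \eqref{eq:speed}.

Also by \eqref{eq:speed}, Lemma~\ref{lem:var} applies with
$\theta_i=\dot\gamma_i$ and $A=1$. Since $\osc(\bh_i)\le V_i$, it gives
$\E\sum_i\osc(\bh_i)^2\le\sigma^2$. Summing Lemma~\ref{lem:ew} over the coordinates
now yields
\[
\frac1T\,\E\sum_t\sum_i\ip{\bh_i^t}{q_i^t-\nu_i}
\le\frac{n\log(1/\alpha)}{\eta T}+\frac{\eta\sigma^2}8
=\sigma D\sqrt{\frac{\log(1/\alpha)}{2T}}.
\]
Average \eqref{eq:lin} over $t$ and combine it with this bound,
\eqref{eq:biasterm}, and \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:general} with $\Delta=0$, $\delta=\eps/(3M)$,
$\alpha=\eps/(3BD)$, and $T=\lceil9\sigma^2D^2\log(1/\alpha)/(2\eps^2)\rceil$. Each
of the three nonzero terms is at most $\eps/3$.
\end{proof}

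\begin{rem}
Suppose that $\E\,\bg_i(x,\xi)^2\le B_i^2$ for all $x$ and $i$, where
$\sum_iB_i^2\le B^2$. Then for $K=1$ we have
$\E V_i^2\le B_i^2\int\dot\gamma_i^2\le B_i^2/\delta$. Under this stronger
assumption, the same proof gives $O(\kappa^3\log\kappa)$ samples with one query
each.
\end{rem}

\section{Lower Bounds for Stochastic and Biased Gradients}\label{sec:lower}

Both lower bounds follow from one family of functions. Each function $f_S$ in it
hides its minimizer $\one_S$. After subtracting a function $e_S$ with a very small
gradient, it looks the same for almost all $S$ at any given point.

\begin{lemma}\label{lem:hard}
There are absolute constants $C_1\ge1$ and $\ell_0\ge3$ with the following property.
For all integers $\ell\ge\ell_0$ and $n\ge3\ell^2$, there are a fixed function
$f_0$, a random set $S\subseteq\{1,\dots,n\}$, $C^2$ functions $f_S,e_S$ on
$[0,1]^n$, and relatively open sets $\mathcal B_S\subseteq[0,1]^n$ such that:
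\begin{enumerate}
\item[(a)] $f_S$ is submodular and $\max f_S-\min f_S\le3$.
\item[(b)] $\|\nabla f_S\|\le C_1(\log\ell)/D$ and
$\|\nabla e_S\|\le C_1\ell^{-3/2}/D$ everywhere.
\item[(c)] On $\mathcal B_S$ we have $f_S-e_S=f_0$ and
$f_S\ge\min f_S+1/(6\ell)$.
\item[(d)] For each fixed $x$,
$\Pr_S[x\notin\mathcal B_S]\le2\ell\exp(-n/(27\ell^8))$.
\end{enumerate}
\end{lemma}

\subsection{The hard functions}

\paragraph{Gates.}
Let $\psi(t)=\max(1-2t,0)^3$ for $t\ge0$. This function is $C^2$, convex, and
nonincreasing, with $\psi(0)=1$, $|\psi'|\le6$, and $|\psi''|\le24$. For
$z\in[0,1]^\ell$ and $1\le a\le\ell$, define
\[
P_a(z)=\psi\Big(\sum_{j<a}\frac{1-z_j}{a-j}\Big),\qquad
Q_a(z)=\psi\Big(\sum_{j>a}\frac{z_j}{j-a}\Big).
\]
So $P_a$ tests whether the entries before $a$ are near $1$, and $Q_a$ tests whether
the entries after $a$ are near $0$. The harmonic weights have sum only
$O(\log\ell)$, but they suffice to make the tests almost mutually exclusive.

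\begin{lemma}\label{lem:gates}
For every $z\in[0,1]^\ell$, at most two indices $a$ have $P_a(z)Q_a(z)\ne0$.
\end{lemma}
\begin{proof}
If $a'\ge a+2$, then the arguments of $\psi$ in $Q_a$ and $P_{a'}$ add up to at
least
\[
\sum_{a<j<a'}\Big(\frac{z_j}{j-a}+\frac{1-z_j}{a'-j}\Big)
\ge\sum_{a<j<a'}\frac1{a'-a-1}=1.
\]
One of them is at least $1/2$, so $Q_a(z)P_{a'}(z)=0$.
\end{proof}

\paragraph{A function of $2\ell$ variables.}
Define
\[
H_a(z)=z_a(1-P_a)+(1-z_a)(1-Q_a)+(1-P_a)(1-Q_a),\qquad
\Phi(z)=\frac1\ell\sum_{a=1}^\ell H_a(z).
\]
Then $0\le\Phi\le2$. Moreover $\Phi$ vanishes at every vector of the form
$(1,\dots,1,0,\dots,0)$, because there each $a$ has either $z_a=P_a=1$, or $z_a=0$
and $Q_a=1$.

Let $\rho_a=(2\ell+1-a)/(3\ell)\in[1/3,2/3]$ for $1\le a\le\ell$, and let
$\rho_0=1$ and $\rho_{\ell+1}=0$. The weights $w_k=\rho_k-\rho_{k+1}$, for
$0\le k\le\ell$, sum to $1$. Each is at least $w:=1/(3\ell)$, and
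$\sum_{k\ge a}w_k=\rho_a$. For $u,v\in[0,1]^\ell$, let
$z^k=(u_1,\dots,u_k,v_{k+1},\dots,v_\ell)$ and define
\begin{equation}\label{eq:phi}
\phi(u,v)=\sum_{k=0}^\ell w_k\Phi(z^k)
+\frac w\ell\sum_{a=1}^\ell(v_a-u_a)P_a(u)Q_a(v).
\end{equation}
We have $-w\le\phi\le2+w$ and $\phi(\one,0)=-w$. The second sum is the gated linear
term from Section~\ref{sec:overview}. It is not submodular, but the first sum
compensates for this.

\begin{lemma}\label{lem:signs}
All second partial derivatives of $\phi$, including the diagonal ones, are
nonpositive.
\end{lemma}
\begin{proof}
Fix $a$. The function $P_a$ depends only on entries before $a$, and its first and
second partials are nonnegative. The function $Q_a$ depends only on entries after
$a$. Its first partials are nonpositive and its second partials are nonnegative.

Let $W$ be a polynomial in $P$, $Q$, and one or two further variables. Assume that
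$W$ is affine in each variable and contains no product of the two further
variables. Assume also that on the unit cube, for each further variable $t$,
\begin{equation}\label{eq:signs}
W_P\le0,\qquad W_Q\le0,\qquad W_{PQ}\ge0,\qquad W_{Pt}\le0\le W_{Qt}.
\end{equation}
Substitute $P_a$ for $P$, $Q_a$ for $Q$, and entries of index $a$ for the further
variables. Every second partial of the result is zero or is one of
\[
W_P\,\partial_j\partial_{j'}P_a,\quad W_Q\,\partial_j\partial_{j'}Q_a,\quad
W_{PQ}\,\partial_jP_a\,\partial_{j'}Q_a,\quad W_{Pt}\,\partial_jP_a,\quad
W_{Qt}\,\partial_jQ_a.
\]
All of these are nonpositive.

We apply this twice. For $H_a$, with $t=z_a$, we have $W_P=-t-(1-Q)$,
$W_Q=-(1-t)-(1-P)$, $W_{PQ}=1$, $W_{Pt}=-1$, and $W_{Qt}=1$. So \eqref{eq:signs}
holds. Next consider
\[
J_a=H_a(z^{a-1})+H_a(z^a)+(v_a-u_a)P_a(u)Q_a(v).
\]
At both $z^{a-1}$ and $z^a$ the gates equal $P=P_a(u)$ and $Q=Q_a(v)$. Writing
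$s=u_a$ and $t=v_a$, we see that $J_a$ is the polynomial
\[
W=(s+t)(1-P)+(2-s-t)(1-Q)+2(1-P)(1-Q)+(t-s)PQ.
\]
Since $|t-s|\le\min(s+t,2-s-t)$,
\begin{align*}
W_P&=-(s+t)-2(1-Q)+(t-s)Q\le0,\\
W_Q&=-(2-s-t)-2(1-P)+(t-s)P\le0.
\end{align*}
Also $W_{PQ}=2+t-s$, $W_{Ps}=-1-Q$, $W_{Pt}=-1+Q$, $W_{Qs}=1-P$, and $W_{Qt}=1+P$.
So \eqref{eq:signs} holds again. Finally,
\[
\ell\phi=\sum_{a=1}^\ell\Big(wJ_a+
\sum_{k=0}^\ell\big(w_k-w\,\ind{k\in\{a-1,a\}}\big)H_a(z^k)\Big),
\]
and all the coefficients here are nonnegative.
\end{proof}

Let $y_a=\rho_au_a+(1-\rho_a)v_a$ and let $r(u,v)=\phi(u,v)-\Phi(y)$. We show that
$r$ is very flat near the diagonal $u=v$. Put $\tau=\ell^{-3}$.

\begin{lemma}\label{lem:flat}
Every first partial derivative of $\phi$ is $O((\log\ell)/\ell)$ in absolute value.
If $\|u-v\|\le2\tau$, then $\|\nabla r(u,v)\|=O(\ell^{-2})$ and
$|r(u,v)|=O(\tau\ell^{-2})$.
\end{lemma}
\begin{proof}
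For $j\ne a$, the derivatives of $P_a$ and $Q_a$ in entry $j$ are at most $6/|a-j|$
in absolute value. So the derivative of $H_a(z^k)$, or of
$(v_a-u_a)P_a(u)Q_a(v)$, in $u_j$ or $v_j$ is $O(1/(1+|a-j|))$. Summing over $a$ in
\eqref{eq:phi} proves the first claim.

If $u=v$, then $y=u$ and every $z^k$ equals $u$, so $r=0$. At such a point the
derivative of $\sum_kw_k\Phi(z^k)$ in $u_a$ is
$\sum_{k\ge a}w_k\,\partial_a\Phi(u)=\rho_a\partial_a\Phi(u)$, and its derivative in
$v_a$ is $(1-\rho_a)\partial_a\Phi(u)$. These equal the derivatives of $\Phi(y)$.
Since also $v-u=0$, what remains is
\[
\frac{\partial r}{\partial v_a}(u,u)=-\frac{\partial r}{\partial u_a}(u,u)
=\frac w\ell P_a(u)Q_a(u).
\]
By Lemma~\ref{lem:gates} at most four of these numbers are nonzero, so
$\|\nabla r(u,u)\|\le2w/\ell\le\ell^{-2}$.

Every second partial of $r$ is $O(1)$, so its Hessian has operator norm $O(\ell)$.
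If $\|u-v\|\le2\tau$, then $\|\nabla r\|\le\ell^{-2}+O(\ell\tau)=O(\ell^{-2})$ on
the whole segment from $(u,u)$ to $(u,v)$. Integrating along the segment gives the
bound on $|r|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $b$ be the largest multiple of $3\ell$ with $\ell b\le n$, so that
$b\ge n/(2\ell)$. Fix $\ell$ disjoint \emph{layers} of $b$ coordinates each. Our
functions ignore the other coordinates. In layer $a$, choose a uniformly random
subset $S_a$ of size $\rho_ab$, and let $S=\bigcup_aS_a$.

Given $x\in[0,1]^n$, let $u_a$ be the average of $x$ over $S_a$ and let $v_a$ be
its average over the rest of layer $a$. Then $y_a$ is the average over the whole
layer and does not depend on $S$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that
equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
f_S(x)=\phi(u,v),\qquad f_0(x)=\Phi(y),\qquad
e_S(x)=\zeta\big(\|u-v\|/\tau\big)\,r(u,v),
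\]
and let $\mathcal B_S=\{x:\|u-v\|<\tau\}$.

\emph{(a)} The map $x\mapsto(u,v)$ is linear with nonnegative coefficients, so
Lemma~\ref{lem:signs} shows that $f_S$ is submodular. Its values lie in $[-w,2+w]$.

\emph{(b)} The entries of $(u,v)$ are averages over disjoint sets of size at least
$b/3$. So the map $x\mapsto(u,v)$ has operator norm at most
$\sqrt{3/b}\le\sqrt{6\ell}/D$. By Lemma~\ref{lem:flat},
$\|\nabla\phi\|=O((\log\ell)/\sqrt\ell)$, which gives the bound on $\nabla f_S$.
The gradient of $\zeta(\|u-v\|/\tau)\,r$ in $(u,v)$ vanishes when $\|u-v\|>2\tau$.
Elsewhere its norm is at most $\|\nabla r\|+O(|r|/\tau)=O(\ell^{-2})$. This gives
the bound on $\nabla e_S$.

\emph{(c)} On $\mathcal B_S$ we have $e_S=r$, and hence $f_S-e_S=f_0$. There we also
have $f_S\ge-|r|\ge-O(\ell^{-5})\ge-w/2$ once $\ell_0$ is large. On the other hand,
$f_S(\one_S)=-w$.

\emph{(d)} We have $|u_a-v_a|=|u_a-y_a|/(1-\rho_a)\le3|u_a-y_a|$. Hoeffding's
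inequality for sampling without replacement \cite{Hoe63} states that
$\Pr[|u_a-y_a|\ge t]\le2\exp(-2|S_a|t^2)$. Take $t=\tau/(3\sqrt\ell)$, use
$|S_a|\ge n/(6\ell)$, and apply a union bound over the layers.
\end{proof}

\subsection{From hard functions to oracle lower bounds}

\begin{lemma}\label{lem:blind}
Let $n\ge27\ell^8\log(16\ell\Nq)$. Suppose that a randomized algorithm makes at
most $\Nq$ queries for the value and gradient of $f_S-e_S$. Then its output lies in
$\mathcal B_S$ with probability at least $3/4$ over $S$ and its own randomness.
\end{lemma}
\begin{proof}
Run the algorithm with answers from $f_0$, stopping it after $\Nq$ queries if
necessary. This run is independent of $S$. By Lemma~\ref{lem:hard}(d), all of its
queries and its output lie in $\mathcal B_S$, except with probability at most
$(\Nq+1)\cdot2\ell/(16\ell\Nq)\le1/4$. On the relatively open set $\mathcal B_S$,
the functions $f_S-e_S$ and $f_0$ have the same values and gradients. So, by
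induction on the queries, the true run with the same random choices is then
identical to this one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor M/(40\eps)\rfloor$. For small $c$ and large $C$, the assumptions
\eqref{eq:regime} give $\ell\ge\ell_0$, the hypothesis of Lemma~\ref{lem:blind},
and $B^2D^2\ge2C_1^2M^2\log^2\ell$. Put
\[
\mu=\frac{2C_1^2M^2}{\ell^3B^2D^2}\le1.
\]
Let $\xi$ be $1$ with probability $\mu$ and $0$ otherwise, and define
\[
f=\frac M3f_S,\qquad
F(\cdot,\xi)=\frac M3\Big(f_S-e_S+\frac\xi\mu\,e_S\Big).
\]
Then $\max f-\min f\le M$ and $\E F(\cdot,\xi)=f$. By Lemma~\ref{lem:hard}(b),
\[
\E\|\nabla F(x,\xi)\|^2
\le M^2\Big(\|\nabla f_S(x)\|^2+\frac{\|\nabla e_S(x)\|^2}\mu\Big)\le B^2.
\]
So this is a valid instance.

Suppose that $N\le1/(4\mu)$. Draw all $N$ samples in advance. With probability at
least $3/4$ they are all zero, and this event is independent of $S$. On this event
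every query is answered by $\frac M3(f_S-e_S)$. By Lemma~\ref{lem:blind}, the
output therefore lies in $\mathcal B_S$ with probability at least $1/2$ overall. By
Lemma~\ref{lem:hard}(c), the expected error, averaged over $S$, is at least
\[
\frac12\cdot\frac M3\cdot\frac1{6\ell}=\frac M{36\ell}>\eps.
\]
This contradicts the guarantee of the algorithm for some $S$. Hence
$N>1/(4\mu)=\Omega(MB^2D^2/\eps^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For the upper bound, note that $\Delta\le B$ and $\eps_0\le M$. Apply
Theorem~\ref{thm:general} with $K=1$, $\delta=\eps_0/M$, $\alpha=\eps_0/(4BD)$, and
$T=\lceil2\sigma^2D^2\log(1/\alpha)/\eps_0^2\rceil=\tO((BD/\eps_0)^4)$. The four
terms are at most $\eps_0$, $\eps_0/2$, $\eps_0$, and $\eps_0/2$.

For the lower bound, let $\ell=\lceil C_1^{2/3}M/\eps_0\rceil$, let
$f=\frac M3f_S$, and let the oracle return $\frac M3\nabla(f_S-e_S)$. For small $c$
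and large $C$, \eqref{eq:regime} implies the hypotheses of Lemmas~\ref{lem:hard}
and~\ref{lem:blind}. It also implies that the oracle's answers have norm at most
$C_1M(\log\ell)/D\le B$. The bias is at most
$C_1M\ell^{-3/2}/D\le M(\eps_0/M)^{3/2}/D=\Delta$. By Lemma~\ref{lem:blind} and
Lemma~\ref{lem:hard}(c), the expected error for some $S$ is at least
$M/(24\ell)=\Omega(\eps_0)$.
\end{proof}

\section{Functions on $\R^n$ with a Nearby Minimizer}\label{sec:near}

In this section we prove Theorem~\ref{thm:near}. Running Algorithm~\ref{alg} on
$[-R,R]^n$ would lose a polynomial factor in $n$, since that cube has diameter
$2R\sqrt n$. To avoid this we make the speed limit of each coordinate proportional
to its distance from the origin, and we weight the regularizer in the same way.

Replacing $f(x)$ by $f(Rx)/(BR)$, we assume that $B=R=1$ and $\eps\le1/2$. It
suffices to obtain error $O(\eps)$. Define
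\[
\alpha=\frac\eps{\sqrt n},\qquad\Lambda=\log\frac2\alpha,\qquad
\delta=\frac\eps\Lambda,\qquad\omega(z)=|z|+\alpha,\qquad
\pi(z)=\Big(\frac\alpha{\omega(z)}\Big)^\delta.
\]
Then $\pi(1)\ge e^{-\eps}\ge1/2$. Let $Z$ be the set of integer multiples of
$\alpha$ in $[-1,1]$. We have $|Z|\ge5$ and $\log|Z|=O(\Lambda)$.

\paragraph{Exploring all scales.}
Given a distribution $q$ on $Z$, define a distribution $\tilde q$ on $[-1,1]$ as
follows. Let $X$ be $-1$ or $1$ with probability $\alpha$ each, and otherwise draw
it from $q$. Draw an independent threshold $\Theta\ge0$ with
$\Pr[\Theta>z]=\pi(z)$ for $z\ge0$. Then $\tilde q$ is the law of $X$ clipped to
$[-\Theta,\Theta]$. If $G_q$ denotes the distribution function of $q$, then
\begin{equation}\label{eq:cdf}
\begin{aligned}
G_{\tilde q}(z)&=\pi(z)\big(\alpha+(1-2\alpha)G_q(z)\big)&&(-1\le z<0),\\
1-G_{\tilde q}(z)&=\pi(z)\big(\alpha+(1-2\alpha)(1-G_q(z))\big)&&(0\le z<1).
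\end{aligned}
\end{equation}
Let $\lambda$ be the density on $[\alpha/2,1-\alpha/2]$ given by
$\lambda(s)=1/\big(2\log(1/\alpha)\min(s,1-s)\big)$.

\begin{lemma}\label{lem:scales}
Let $q_1,\dots,q_n$ be distributions on $Z$ and let $\gamma_i$ be the quantile
function of $\tilde q_i$. Then $\gamma$ is a monotone path in $[-1,1]^n$, and
$\dot\gamma=0$ outside the support of $\lambda$. On that support, the functions
$\theta_i(s)=\dot\gamma_i(s)/(\omega(\gamma_i(s))\lambda(s))$ satisfy
$\theta_i\le2\Lambda/\delta$ and $\E_{s\sim\lambda}\theta_i(s)\le2\Lambda$.
\end{lemma}
\begin{proof}
The distribution $\tilde q_i$ has finitely many atoms. Those at $\pm1$ have mass at
least $\alpha\pi(1)\ge\alpha/2$, so $\gamma_i$ equals $-1$ before the support of
$\lambda$ and $1$ after it. Between grid points, \eqref{eq:cdf} shows that
$\tilde q_i$ has density $\delta G_{\tilde q_i}(z)/\omega(z)$ for $z<0$ and
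$\delta(1-G_{\tilde q_i}(z))/\omega(z)$ for $z>0$. Thus $\gamma_i$ is continuous and
piecewise smooth, it is constant on the intervals that correspond to atoms, and
\[
\dot\gamma_i(s)\le\frac{\omega(\gamma_i(s))}{\delta\min(s,1-s)}.
\]
This shows that $\gamma$ is Lipschitz and that $\theta_i\le2\Lambda/\delta$.
Finally,
$\E_{s\sim\lambda}\theta_i(s)=\int_{-1}^1dz/\omega(z)=2\log(1+1/\alpha)\le2\Lambda$.
\end{proof}

\paragraph{Algorithm description and analysis.}
Let $a=1+1/\log|Z|$, $K=\lceil1/\delta\rceil$, and $T=\lceil\Lambda^4/\eps^3\rceil$.
We make three changes to Algorithm~\ref{alg}.
\begin{itemize}
\item The distribution $q_i^t$ on $Z$ is chosen as in Lemma~\ref{lem:ftrl}, with
$\Psi(q)=\|\omega q\|_a^2/(2(a-1))$. Here $\omega q$ is the vector with entries
$\omega(z)q(z)$.
\item The path $\gamma^t$ is the one given by Lemma~\ref{lem:scales}.
\item The times $s_k$ are drawn from $\lambda$. With
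$I(x,z)=\ind{x<z}-\ind{x<0}$, the estimate is
\[
\bh_i^t(z)=\frac1K\sum_{k=1}^K\bg_i^k\,
\frac{\dot\gamma_i^t(s_k)}{\lambda(s_k)}\,\pi(\gamma_i^t(s_k))\,
I(\gamma_i^t(s_k),z)\qquad(z\in Z).
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $x^*$ minimize $f$ over the unit ball, and round it toward zero to a point
$u\in Z^n$. Then $\|u\|\le1$ and $\|u-x^*\|\le\eps$. Let $\nu_i$ be the point mass
at $u_i$. We build a random point $Y$ whose coordinates have the laws
$\tilde\nu_i$. Start from $-\one$ or $\one$ with probability $\alpha$ each, and from
$u$ otherwise. Then clip all coordinates with one common threshold $\Theta$. We have
\[
\E\|Y-u\|\le2\alpha(\sqrt n+1)+\Pr[\Theta\le1]\cdot\|u\|\le5\eps,
\]
and so $\E f(Y)\le f(x^*)+6\eps$.

Condition on the iterations before $t$ and omit the superscript. Applying
Lemma~\ref{lem:path} to $Y$ and to $\gamma(U)$ gives
\[
\E_Uf(\gamma(U))-\E f(Y)\le\sum_i\int_0^1\partial_if(\gamma(s))\,\dot\gamma_i(s)\,
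\big(G_{\tilde\nu_i}-G_{\tilde q_i}\big)(\gamma_i(s))\,ds.
\]
Times with $\gamma_i(s)=1$ contribute nothing. For $x\in[-1,1)$, \eqref{eq:cdf}
gives
\[
\big(G_{\tilde\nu_i}-G_{\tilde q_i}\big)(x)
=(1-2\alpha)\pi(x)\big(G_{\nu_i}-G_{q_i}\big)(x)
=(1-2\alpha)\pi(x)\ip{I(x,\cdot)}{q_i-\nu_i}.
\]
Since $\dot\gamma$ vanishes outside the support of $\lambda$, we conclude that
\begin{equation}\label{eq:lin2}
\E_Uf(\gamma(U))-\E f(Y)\le(1-2\alpha)\sum_i\ip{\E\bh_i}{q_i-\nu_i}.
\end{equation}

It remains to bound the regret. The dual of the norm $\|\omega q\|_a$ is
$\|h\|_*=\|h/\omega\|_{1+\log|Z|}$, which is at most
$e\max_z|h(z)|/\omega(z)$. If $I(x,z)\ne0$, then $|x|\le|z|$ and hence
$\omega(x)\le\omega(z)$. Therefore $\|\bh_i\|_*\le eV_i$, where $V_i$ is defined as
in Lemma~\ref{lem:var} from the functions $\theta_i$ of Lemma~\ref{lem:scales}.
Lemma~\ref{lem:var} with $A=2\Lambda$ and $K\ge1/\delta$ gives
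\[
\E\sum_i\|\bh_i\|_*^2\le8e^2\Lambda^2/\delta=O(\Lambda^3/\eps).
\]
On the other hand,
\[
\sum_i\Psi(\nu_i)=\frac{\log|Z|}2\sum_i(|u_i|+\alpha)^2
\le\frac{\log|Z|}2\big(\|u\|+\alpha\sqrt n\big)^2=O(\Lambda).
\]
By Lemma~\ref{lem:ftrl}, the expected average of \eqref{eq:lin2} over $t$ is at
most $O(\Lambda/(\eta T)+\eta\Lambda^3/\eps)$. For $\eta=\eps^2/\Lambda^3$ this is
$O(\eps)$. So the output has expected value at most $f(x^*)+O(\eps)$, and $T$ and
$K$ are as claimed.
\end{proof}

\begin{rem}
Fix a smooth nondecreasing $\chi:\R\to[0,1]$ with $\chi(0)=0$, $\chi(1)=1$, and
$\chi'\le2$. Applying $\chi$ to each coordinate turns an instance on $[0,1]^n$ into
an instance on $\R^n$ with second moment at most $4B^2$. If the original function
has a minimizer with at most $s$ nonzero entries, we can take $R=\sqrt s$. This
gives a stochastic gradient counterpart of the sparse result in \cite{ALS20}. Taking
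$s=n$, and noting that Theorem~\ref{thm:lower} applies already when $n$ is
polynomial in $\kappa$, shows that no algorithm with polynomially many queries can
lower the exponent $3$ in Theorem~\ref{thm:near}.
\end{rem}

{\small
\begin{thebibliography}{BDHN19}

\bibitem[ACD+23]{ACD23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and
B.~Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199, 2023.

\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The
nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 32, 2002.

\bibitem[ALS20]{ALS20} B.~Axelrod, Y.~P. Liu, and A.~Sidford. Near-optimal
approximate discrete and continuous submodular function minimization. In
\emph{SODA}, 2020. arXiv:1909.00171.

\bibitem[Bac19]{Bach19} F.~Bach. Submodular functions: from discrete to continuous
domains. \emph{Mathematical Programming}, 175, 2019.

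\bibitem[BDHN19]{BDHN19} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh.
Multi-scale online learning: theory and applications to online auctions and pricing.
\emph{JMLR}, 20, 2019.

\bibitem[CCK21]{CCK21} D.~Chakrabarty, Y.~Chen, and S.~Khanna. A polynomial lower
bound on the number of rounds for parallel submodular function minimization. In
\emph{FOCS}, 2021.

\bibitem[CLSW17]{CLSW17} D.~Chakrabarty, Y.~T. Lee, A.~Sidford, and S.~C. Wong.
Subquadratic submodular function minimization. In \emph{STOC}, 2017.

\bibitem[Edm70]{Edm70} J.~Edmonds. Submodular functions, matroids, and certain
polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[FBS26]{FBS26} A.~A. Farzin, P.~Braun, and I.~Shames. Bandit online
submodular minimisation using zeroth-order oracles. arXiv:2611.22130, 2026.

\bibitem[HK12]{HK12} E.~Hazan and S.~Kale. Online submodular minimization.
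\emph{JMLR}, 13, 2012.

\bibitem[HKMS19]{HKMS19} H.~Hassani, A.~Karbasi, A.~Mokhtari, and Z.~Shen.
Stochastic conditional gradient++. arXiv:1902.06992, 2019.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. American Statistical Association}, 58, 1963.

\bibitem[HSK17]{HSK17} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient
methods for submodular maximization. In \emph{NeurIPS}, 2017.

\bibitem[Ito19]{Ito19} S.~Ito. Submodular function minimization with noisy
evaluation oracle. In \emph{NeurIPS}, 2019.

\bibitem[JKL+23]{JKL23} M.~Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and
M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.

\bibitem[Lov83]{Lov83} L.~Lov\'asz. Submodular functions and convexity. In
\emph{Mathematical Programming: The State of the Art}, 1983.

\bibitem[NY83]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
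Efficiency in Optimization}. Wiley, 1983.

\bibitem[SF11]{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation:
sampling-based algorithms and lower bounds. \emph{SIAM J. Computing}, 40, 2011.

\bibitem[Sha12]{Sha12} S.~Shalev-Shwartz. Online learning and online convex
optimization. \emph{Foundations and Trends in Machine Learning}, 4, 2012.

\bibitem[Top78]{Top78} D.~Topkis. Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26, 1978.

\bibitem[Von13]{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular
maximization problems. \emph{SIAM J. Computing}, 42, 2013.

\bibitem[ZLJ+20]{ZLJ20} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions. In
\emph{ICML}, 2020.

\end{thebibliography}}

\appendix
\section{Impossibility of Derandomizing Algorithm~\ref{alg}}\label{sec:det}

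We adapt the classical fooling function argument for deterministic numerical
integration. The function is made flat near every query. Its coefficients are then
chosen so that the function values reveal nothing either.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Run the algorithm on the zero function. Let $x^1,\dots,x^T$ list its queries and its
output, so that $T\le n/2$. For each $i$, choose a smooth function $\psi_i$ on
$[0,1]$ with $\psi_i(0)=-1/4$, $\psi_i(1)=1/4$, and $0\le\psi_i'\le1$, such that
$\psi_i'$ vanishes at the finitely many points $x_i^1,\dots,x_i^T$. The polytope
\[
\Big\{c\in[-1,1]^n:\ \sum_ic_i\psi_i(x_i^t)=0\text{ for }1\le t\le T\Big\}
\]
contains $0$, so it has a vertex $c$. There are only $T$ equations, so at least
$n-T\ge n/2$ entries of $c$ are $\pm1$. Define
\[
f(x)=\frac B{\sqrt n}\sum_ic_i\psi_i(x_i).
\]
This function is separable, and hence submodular, and $\|\nabla f\|\le B$. Its value
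and gradient vanish at every $x^t$. So the algorithm behaves on $f$ as it does on
the zero function, and it returns a point of value $0$. However,
$\min f=-\frac B{4\sqrt n}\sum_i|c_i|\le-BD/8$.
\end{proof}

\end{document}
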